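# Sorted Effects with Many Regressors: Minimax Rates and Root-$n$ Inference in Sub-Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorted effects are the quantiles of a partial effect across a population. We determine how many regressors are compatible with root-$n$ inference on them. The model is linear, with $p$ well-conditioned sub-Gaussian regressors, sub-Gaussian errors and no sparsity. There are $n$ outcomes and $N\ge n$ covariate observations, and $\log n\le p\le cn$. One bounded regressor has a coefficient bounded away from zero and a conditional distribution function of Hölder smoothness $s>1$. At a quantile where the effect has positive density, the minimax error is
$$n^{-1/2}+(\sqrt p/n)^{s/2}+\min\{(p/n)^{s/2},\ (p/n)^{1/4}(p/N)^{1/2}\},$$
up to logarithmic factors in the last term. For a Lipschitz density ($s=2$) and $N=n$, no estimator is root-$n$ consistent beyond $p\approx\sqrt n$. If the covariate distribution is known, or $N\ge n^2$, the Gaussian limit of the fixed-dimensional theory is attainable for every $p=o(n)$. With a polynomial margin below the thresholds we also obtain uniform confidence bands. The upper bounds extend to classification analysis. One of our two estimators is a simple jackknife; for the other we have no efficient algorithm.

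*Keywords:* Sorted Effect, Classification Analysis, Many Regressors, Minimax Rate, Bias Correction, Unlabeled Data.

## 1. Introduction

Consider the interactive linear model
$$Y=P(T,W)'\beta+\varepsilon,\qquad \mathrm E[\varepsilon\mid T,W]=0,$$
with a treatment $T$, controls $W$ and $p$ regressors. The partial effect of the treatment is $\Delta=D'\beta$, where $D=P(1,W)-P(0,W)$. Chernozhukov, Fernández-Val and Luo (2018), henceforth CFL, proposed to report the quantiles of $\Delta$, called sorted partial effects (SPE). They also proposed a classification analysis (CA), which describes the units in the tails of $\Delta$.

Their root-$n$ theory starts from a functional central limit theorem for the estimated effect. This is unavailable when $p$ grows, yet a search for heterogeneity calls for a large $p$. Each fitted effect then carries noise of size $\sqrt{p/n}$, which sorting mistakes for heterogeneity. The wage gap application of CFL has $p=332$ and $\sqrt n\approx180$. In their calibrated simulation, the uncorrected 90% band covers 80% of the time.

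This paper asks how far any correction can go. Let $s$ be the smoothness of the conditional distribution function of one continuous regressor. We find the minimax rate and, from it, the exponent $\theta^*$ such that root-$n$ inference with $p=n^\theta$, $\theta<1$, is possible for $\theta<\theta^*$ and impossible for $\theta>\theta^*$.

| Smoothness | $\theta^*$, covariate law unknown | $\theta^*$, covariate law known |
|---|---|---|
| $1<s\le 6/5$ | $2-2/s$ | $2-2/s$ |
| $6/5\le s\le 3/2$ | $1/3$ | $2-2/s$ |
| $3/2\le s\le 2$ | $1-1/s$ | $2-2/s$ |
| $s\ge2$ | $1-1/s$ | $1$ |

In fixed dimension, not knowing the covariate law adds a term to the variance. Here it can halve the exponent.

Two facts produce the table. First, the distribution function of $\Delta$ is a special functional of $\beta$. The Hilbert–Schmidt norms of its smoothed derivatives are governed by the inner product of the regressors of *two independent units*. That product has size $\sqrt p$ rather than $p$. We can therefore estimate a whole Taylor series without bias and resolve the distribution at scale $p^{1/4}/\sqrt n$, far below the noise in any one fitted effect.

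Second, an unknown covariate density can carry a ripple along the direction $\beta$. The outcomes do not locate $\beta$ well enough to reveal the ripple, but the ripple moves the quantiles.

The results need sub-Gaussian regressors and one regressor that varies continuously given all the others. They exclude flat effects. They also exclude specifications, such as that of the wage application, in which every continuous regressor is a function of the remaining ones.

**Related technical literature:** For general $s$-smooth functionals of a $p$-dimensional parameter, the worst-case rate is $n^{-1/2}+(p/n)^{s/2}$ and the threshold is $1-1/s$; see Nemirovski (2000), Koltchinskii and Zhilova (2021), and Chang and Kuchibhotla (2026). Our jackknife bound adapts that theory. The improvements on it, and the lower bounds for sorted effects, are the contributions here. Cattaneo, Jansson and Ma (2019) analyze the jackknife for two-step estimators with $p$ of order $\sqrt n$.

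The scale $p^{1/4}/\sqrt n$ is the detection boundary of Ingster, Tsybakov and Verzelen (2010). It also governs quadratic functionals (Verzelen and Gassiat, 2018; Kong and Valiant, 2018) and the optimal policy value under Gaussian covariates (Kong, Valiant and Brunskill, 2020). Closest to our first fact is Lee et al. (2023). They exploit the $\sqrt p$ scaling of moment estimators under non-Gaussian covariates, but their general sample size bound is exponential in the inverse accuracy. Chen and Gao (2025) and Munch and Gerds (2026) treat related nonparametric problems in fixed dimension.

We borrow band-limited kernels from deconvolution (Stefanski and Carroll, 1990) and Poisson products from unbiased simulation (Beskos et al., 2006). The ripple is inspired by the hidden-direction constructions of Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021).

**Organization of the paper:** Section 2 defines the estimators and previews the inference results. Section 3 gives the assumptions and theorems. Appendix A contains the key mathematical results, and Appendix B the remaining proofs.

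## 2. Sorted Effects and Classification Analysis

### 2.1. Effects of Interest

Let $P=P(X)$ and $D=D(X)$ be known $\mathbb R^p$-valued functions of the covariates $X$. Let $Y=P'\beta+\varepsilon$, $\Delta=D'\beta$ and $\Sigma=\mathrm E[PP']$, and let $\mu$ be the law of $D$. Write $D=(V,Z)$ with $V$ scalar, and split coefficient vectors accordingly as $a=(a_1,a_{-1})$.

We observe i.i.d. $X_1,\dots,X_N$ and the outcomes of the first $n$ units. The case $N=\infty$ means that the law of $X$ is known. Put
$$r=\sqrt{p/n},\qquad A_n=(\sqrt p/n)^{s/2},\qquad B_n=\min\{r^s,\sqrt{pr/N}\}.$$

Let $F$ and $f$ be the distribution function and density of $\Delta$. For $u\in(0,1)$ and a characteristic $w(Z)\in[0,1]$, the SPE and the CA mean are
$$\Delta^*(u)=\inf\{\delta:F(\delta)\ge u\},\qquad \Lambda(u)=\mathrm E[w(Z)\mid\Delta\le\Delta^*(u)].$$
Both derive from
$$F_\nu(a,\delta)=\int w(z)1\{a'x\le\delta\}\,d\nu(x),\qquad x=(v,z),$$
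at $(\nu,a)=(\mu,\beta)$. For the SPE we take $w=1$.

### 2.2. Empirical SPE

The estimators use the constants $K$ and $s$ of Section 3. Let $k$ be the largest integer strictly below $s$, and fix $L\ge1+K^2/\sqrt{u\wedge(1-u)}$. Folds receive equal numbers of units with outcomes and equal numbers without; we ignore rounding. An estimator is set to zero whenever its recipe is undefined. If $N=\infty$, we set $\hat\mu=\hat\nu=\mu$ and $\hat\Sigma=\Sigma$ below.

**Definition 2.1 (Jackknife estimator).** Form folds $0,\dots,k$. Let $\hat\mu$ be the empirical law of $D$ in fold $0$ and $\hat\beta_j$ the least squares estimator in fold $j$. Let $\hat\beta_S$ be the average of $\hat\beta_j$ over $j\in S$. Compute
$$\sum_{\emptyset\ne S\subset\{1,\dots,k\}}c_S\,F_{\hat\mu}(\hat\beta_S,\delta),\qquad c_S=\frac{(-1)^{k-|S|}|S|^k}{k!},$$
and average over the cyclic rotations of the folds.

For $s\le2$ this is the cross-fitted plug-in estimator.

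For the second estimator, let $\mathcal G$ be the class of laws of $D$ permitted by S.1–S.2 below, and let $\mathcal A=\{a:|a|\le K+1,\ a_1\ge1/(2K)\}$. Fix an even probability density $\kappa$ whose Fourier transform is smooth and supported in $[-1,1]$. Define
$$\Phi_{\nu,\delta}(a)=\int F_\nu(a,\delta-ht)\kappa(t)\,dt,\qquad h=C_2\,p^{1/4}/\sqrt n .$$
The constants $C_1$ and $C_2$ are sufficiently large and depend only on $(K,s,L)$.

**Definition 2.2 (Taylor estimator).** Form two folds.

1. From the first, compute the least squares estimator $\tilde\beta$. Using all its covariates, compute the empirical versions $\hat\mu$ and $\hat\Sigma$. Let $\mathcal B$ be the ball of radius $C_1r$ around $\tilde\beta$, and require $\mathcal B\subset\mathcal A$.
2. Choose $\hat\nu\in\mathcal G$ within $1/n$ of minimizing $d(\nu,\hat\mu)$, where
$$d(\nu,\nu')=\sup_{a\in\mathcal B,\,|\delta|\le L}\big|(F_\nu-F_{\nu'})(a,\delta)-(F_\nu-F_{\nu'})(\tilde\beta,\delta)\big|.$$
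3. In the second fold let $\xi_i=\hat\Sigma^{-1}P_i(Y_i-P_i'\tilde\beta)$, $i\le n/2$. Independently draw $M\sim\text{Poisson}(m)$ with $m=n/2-n^{2/3}$, and put
$$\hat\Phi=\sum_{S\subset\{1,\dots,M\}}m^{-|S|}\,\partial^{|S|}\Phi_{\hat\nu,\delta}(\tilde\beta)[\xi_i:i\in S].\tag{2.1}$$
4. Compute $F_{\hat\mu}(\tilde\beta,\delta)+\hat\Phi-F_{\hat\nu}(\tilde\beta,\delta)$, and average over the two orders of the folds.

The functions $F_\nu$, $\nu\in\mathcal G$, lie in the separable space $C(\mathcal A\times[-L,L])$. Hence $\hat\nu$ can be chosen measurably from a countable subclass.

**Definition 2.3 (Empirical $u$-SPE).** Let $\hat F$ be the jackknife estimator if $r^s\le A_n+\sqrt{pr/N}$, and the Taylor estimator otherwise. With $w=1$, set
$$\hat\Delta^*(u)=-L+\int_{-L}^L1\{\hat F(\delta)<u\}\,d\delta .$$

This is the rearrangement formula of Chernozhukov, Fernández-Val and Galichon (2010). It does not require $\hat F$ to be monotone.

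### 2.3. Inference on SPE

The next statement follows from Theorems 3.2 and 3.3.

**Corollary 2.1 (Number of regressors).** *Consider the class of models satisfying S.1–S.3, with $K$ sufficiently large. Let $p=\lfloor n^\theta\rfloor$ with $0<\theta<1$, and let*
$$\theta^*=\begin{cases}\min\{2-2/s,\ \max(1/3,\,1-1/s)\},&N=n,\\ \min\{2-2/s,\ 1\},&N=\infty.\end{cases}$$
*If $\theta<\theta^*$, then $\hat\Delta^*(u)$ has the root-$n$ expansion (3.2). If $\theta>\theta^*$, no estimator is root-$n$ consistent uniformly over the class. Moreover, if $s\ge2$ and $N\ge n^2$, then (3.2) holds whenever $\log n\le p=o(n)$.*

Uniform bands over an interval $\mathcal D\subset[-L,L]$ of effect sizes are obtained as follows.

**Algorithm 2.1 (Confidence band).**

1. Split the data into $J=\lfloor n^b\rfloor$ blocks, for a small $b>0$. In each block compute $\hat F_j$, with $w=1$, on a grid of mesh $1/n$ in $\mathcal D$.
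2. At each grid point, clip the $\hat F_j$ to within $\sqrt{J/n}\,\log n$ of their median. Call the results $\check F_j$ and their average $\bar F$. Extend $\bar F$ to $\mathcal D$ using the nearest grid point.
3. Draw i.i.d. standard normal $\omega_j$. Let $\hat t$ be the conditional $(1-\alpha)$-quantile of the maximum over the grid of $|J^{-1}\sum_j\omega_j(\check F_j-\bar F)|$.
4. Report $\mathcal C(u)=\{\delta\in\mathcal D:|\bar F(\delta)-u|\le\hat t\}$.

### 2.4. Inference on CA

Compute $\hat\Delta^*(u)$ on one half of the data. On the other half compute $\hat F$ with weight $w$, and form $\hat F(\hat\Delta^*(u))/u$. Let $\hat\Lambda(u)$ be the average over the two orders of the halves.

**Corollary 2.2 (Inference on CA).** *Under S.1–S.3 and (3.1),*
$$\hat\Lambda(u)-\Lambda(u)=O_P\big(n^{-1/2}+A_n+B_n\sqrt{\log(n/p)}\big).$$
*Under the conditions of Theorem 3.3(a), with $Q=\Delta^*(u)$ and the centered sample averages $\ell_n^w$ defined in Section 3,*
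$$u\{\hat\Lambda(u)-\Lambda(u)\}=\ell_n^w(Q)-\mathrm E[w\mid\Delta=Q]\,\ell_n^1(Q)+o_P(n^{-1/2}).$$

## 3. Detailed Large Sample Theory

Write $|\cdot|$ for the Euclidean or operator norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian Orlicz norm. Fix $K\ge1$, $s>1$ and $u\in(0,1)$.

**S.1.** $\mathrm E[\varepsilon\mid X]=0$, $\mathrm E[\exp(\varepsilon^2/K^2)\mid X]\le2$, $|\beta|\le K$ and $\Sigma\succeq I/K$. For all unit vectors $a$, $\|a'P\|_{\psi_2}\le K$ and $\|a'D\|_{\psi_2}\le K$.

**S.2.** $\beta_1\ge1/K$ and $|V|\le K$. The distribution function $H(\cdot\mid z)$ of $V$ given $Z=z$ has $k$ derivatives on $\mathbb R$, each bounded by $K$. The $k$th is $(s-k)$-Hölder with constant $K$.

**S.3.** $f(\Delta^*(u))\ge1/K$.

The errors may be heteroskedastic, and the coordinates of $Z$ may be discrete and dependent. Condition S.2 resembles the continuous regressor condition of Horowitz (1992). It plays the role of the continuous density and nonvanishing gradient in CFL.

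Let $\mathcal P$ be the class of models satisfying S.1–S.3. Constants $c,C,c_0,n_0$ depend only on $(K,s,u,L)$. Throughout,
$$n\ge n_0,\qquad \log n\le p\le c_0n,\qquad n\le N\le\infty.\tag{3.1}$$

Let $g(\delta)=\nabla_aF_\mu(\beta,\delta)$, and define
$$\ell_n^w(\delta)=\frac1N\sum_{i\le N}\big[w(Z_i)1\{\Delta_i\le\delta\}-F_\mu(\beta,\delta)\big]+\frac1n\sum_{i\le n}g(\delta)'\Sigma^{-1}P_i\varepsilon_i .$$
The first average is zero if $N=\infty$.

**Theorem 3.1 (Linear expansion).** *Under S.1–S.2 and (3.1), there is an event $\mathcal E$ with $\mathrm P(\mathcal E^c)\le C/n$ such that, for all $|\delta|\le L$,*
$$\big\|\{\hat F(\delta)-F_\mu(\beta,\delta)-\ell_n^w(\delta)\}1_{\mathcal E}\big\|_{L^2}\le C\rho_n,$$
*where $\rho_n=A_n+B_n\sqrt{\log(n/p)}+r^c/\sqrt n$.*

**Theorem 3.2 (Minimax rate).** *Under (3.1),*
$$\sup_{\mathcal P}\mathrm E|\hat\Delta^*(u)-\Delta^*(u)|\le C\big(n^{-1/2}+A_n+B_n\sqrt{\log(n/p)}\big).$$
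*If $K\ge K_0(s,u)$, then every estimator $\hat Q$ satisfies*
$$\sup_{\mathcal P}\mathrm P\Big\{|\hat Q-\Delta^*(u)|\ge c\Big(n^{-1/2}+A_n+\frac{B_n}{(\log n)^{2s+1}}\Big)\Big\}\ge\frac15 .$$
*The lower bound already holds in randomized experiments with Gaussian errors of known variance.*

For a known covariate law $B_n=0$, so the bounds agree up to constants.

**Theorem 3.3 (Limit theory and bands).** *Consider any sequence of models in $\mathcal P$ satisfying (3.1).*

*(a) If $p=o(n)$ and $A_n+B_n\sqrt{\log(n/p)}=o(n^{-1/2})$, then, with $Q=\Delta^*(u)$,*
$$\hat\Delta^*(u)-Q=-\ell_n^1(Q)/f(Q)+o_P(n^{-1/2}).\tag{3.2}$$
*If also $n\operatorname{Var}\ell^1_n(Q)$ is bounded away from zero, the standardized error converges to $N(0,1)$.*

*(b) Suppose $p\le n^{1-\epsilon}$ and $A_n+B_n\le n^{-1/2-\epsilon}$ for some $\epsilon>0$. Suppose $f(\delta)$ and $n\operatorname{Var}\ell_n^1(\delta)$ are bounded away from zero on $\mathcal D$. Then, for sufficiently small $b$,*
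$$\mathrm P\{\Delta^*(v)\in\mathcal C(v)\text{ for all }v\text{ with }\Delta^*(v)\in\mathcal D\}\to1-\alpha,$$
*and $\sup_v\operatorname{diam}\mathcal C(v)=O_P(n^{-1/2})$.*

**Remark 3.1 (No first-order cost).** For $w=1$ we have $g(\delta)=-f(\delta)\mathrm E[D\mid\Delta=\delta]$. Thus (3.2) is the expansion behind Theorem 4.1 of CFL, specialized to least squares. The two parts of $\ell_n^1$ are uncorrelated, so the variance condition in (a) is automatic when $N=n$.

**Remark 3.2 (Computation).** The jackknife needs only least squares and counting, and it is rate optimal up to logarithms when $N=n$ and $s\ge3/2$. The Taylor estimator shows what the data permit. We do not claim that its second and third steps can be carried out in polynomial time.

## Appendix A. Key Mathematical Results: Derivatives of the Distribution of Effects

In this appendix $\nu\in\mathcal G$, $|\delta|\le L$, $h\le1$ and $\Phi=\Phi_{\nu,\delta}$. Put $\bar s=s\wedge2$. Fourier inversion and three integrations by parts give
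$$|\kappa^{(j)}(t)|\le C2^j(1+|t|)^{-3},\qquad j\ge0.\tag{A.1}$$
Also, $\kappa$ is entire and has all moments.

### A.1. Basic Analytical Properties

**Lemma A.1 (Dimension-free smoothness).** *The map $(a,y)\mapsto F_\nu(a,y)$ has $k$ derivatives on $\mathcal A\times\mathbb R$. On $\{|y|\le R\}$ they are bounded as multilinear forms, and the $k$th is $(s-k)$-Hölder, with constants $C(1+R)^C$. For $a,\tilde a\in\mathcal A$,*
$$\mathrm E_\nu\big|1\{a'D\le\delta\}-1\{\tilde a'D\le\delta\}\big|\le C|a-\tilde a|,\tag{A.2}$$
$$|\Phi(a)-F_\nu(a,\delta)|\le Ch^{\bar s},\qquad|\nabla\Phi(a)-\nabla_aF_\nu(a,\delta)|\le Ch^{\bar s-1}.\tag{A.3}$$

*Proof.* We have $F_\nu(a,y)=\mathrm E_\nu[w(Z)H(\Gamma\mid Z)]$ with $\Gamma(a,y)=(y-a_{-1}'Z)/a_1$. Consider the segment joining $(a,y)$ and $(\tilde a,\tilde y)$. On it, any derivative of $\Gamma$ of order at most $k+1$, in fixed unit directions, is bounded by
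$$C\Big(1+R+|a_{-1}'Z|+|\tilde a_{-1}'Z|+\sum_j|x_j'Z|\Big).$$
Here the $x_j$ are the $Z$-components of the directions. The moments of this bound do not depend on $p$, so the chain rule and S.2 give the first claim.

Given $Z$, the expectation in (A.2) is at most $K|\Gamma(a,\delta)-\Gamma(\tilde a,\delta)|$, which proves (A.2). Finally, (A.3) follows from the first claim and $\int t\kappa(t)dt=0$. ∎

### A.2. Derivatives of All Orders

A $j$-linear form of norm one on $\mathbb R^p$ can have squared Hilbert–Schmidt norm of order $p^{j-1}$. For the derivatives of $\Phi$, the power of $p$ is only $j/2$.

**Lemma A.2 (Hilbert–Schmidt bound).** *For $a\in\mathcal A$ and every $j\ge2$,*
$$\|\partial^j\Phi(a)\|_{\rm HS}^2\le j!\,h^{2\bar s}\,(C\sqrt p/h^2)^j .$$

*Proof.* Differentiation gives
$$\partial^j\Phi(a)=(-h)^{-j}\,\mathrm E_\nu\big[w(Z)\kappa^{(j-1)}((\delta-a'D)/h)\,D^{\otimes j}\big].$$
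Take an independent copy $\tilde D$ and expand $(D'\tilde D)^j=(V\tilde V+Z'\tilde Z)^j$. This yields
$$\|\partial^j\Phi(a)\|^2_{\rm HS}=h^{-2j}\sum_{l=0}^j\binom jl\mathrm E\big[m_l(Z)m_l(\tilde Z)(Z'\tilde Z)^{j-l}\big],$$
where, with $q(v)=v^lH'(v\mid z)$ and $v_0=(\delta-a_{-1}'z)/a_1$,
$$m_l(z)=\frac{w(z)h}{a_1}\int\kappa^{(j-1)}(t)\{q(v_0-ht/a_1)-q(v_0)\}\,dt .$$
We could subtract $q(v_0)$ because $\int\kappa^{(j-1)}=0$.

Since $H'(\cdot\mid z)$ vanishes outside $[-K,K]$, the function $q$ is $(\bar s-1)$-Hölder with constant $C^{l+1}$. By (A.1), $|m_l|\le C^jh^{\bar s}$. The sum is therefore at most $C^jh^{2\bar s}\mathrm E(1+|Z'\tilde Z|)^j$.

Sub-Gaussianity, applied conditionally on $Z$ and then to each coordinate of $Z$, gives
$$\|Z'\tilde Z\|_{L^j}\le C\sqrt j\,\big\||Z|\big\|_{L^j}\le Cj\sqrt p .$$
The claim follows from $j^j\le e^jj!$. ∎

### A.3. Unbiased Estimation of the Taylor Series

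**Lemma A.3.** *Let $a,\tilde a\in\mathcal A$. Let $\xi_i$ be i.i.d. with mean $a-\tilde a$ and $\Omega=\mathrm E\xi_i\xi_i'\preceq\sigma^2I$, and let $M\sim\mathrm{Poisson}(m)$ be independent of them. Define $\hat\Phi$ by (2.1), with $(\nu,\tilde a)$ in place of $(\hat\nu,\tilde\beta)$. If $mh^2\ge C\sigma^2\sqrt p$ for a sufficiently large $C$, then*
$$\Big\|\hat\Phi-\Phi(a)-\nabla\Phi(a)'\Big(\frac1m\sum_{i\le M}\xi_i-\mathrm E\xi_1\Big)\Big\|_{L^2}\le h^{\bar s}.$$

*Proof.* Let $\mathcal K$ be the distribution function of $\kappa$, and put $y_x=(a-\tilde a)'x$. Let $\phi_x(y)$ be $w(z)\mathcal K((\delta-\tilde a'x-y)/h)$ minus its tangent line at $y_x$. The variable inside the norm equals $\int T_x\,d\nu(x)$, where
$$T_x=\sum_{S\subset\{1,\dots,M\}}\phi_x^{(|S|)}(0)\prod_{i\in S}\frac{x'\xi_i}m .$$

The Poisson generating function gives
$$\mathrm E\prod_{i\le M}\Big(1+\frac{t\,x'\xi_i}m\Big)\Big(1+\frac{\tilde t\,\tilde x'\xi_i}m\Big)=\exp\Big(ty_x+\tilde ty_{\tilde x}+t\tilde t\,\frac{x'\Omega\tilde x}m\Big).$$
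Expand both sides, and replace each monomial $t^j\tilde t^{\,l}$ by $\phi_x^{(j)}(0)\phi_{\tilde x}^{(l)}(0)$. Summing the Taylor series on the right, we obtain
$$\mathrm E[T_xT_{\tilde x}]=\sum_{j\ge2}\frac1{j!}\Big(\frac{x'\Omega\tilde x}m\Big)^j\phi_x^{(j)}(y_x)\,\phi_{\tilde x}^{(j)}(y_{\tilde x}).$$
The terms $j=0,1$ vanish because the tangent lines were removed.

To justify these rearrangements, note that (A.1) gives $|\phi_x^{(j)}(0)|\le C_h(1+|x|)(2/h)^j$. The sums of absolute values are thus bounded by
$$C_h^2(1+|x|)(1+|\tilde x|)\exp\Big(\frac{2\sigma(|x|+|\tilde x|)}h+\frac{4\sigma^2|x||\tilde x|}{mh^2}\Big).$$
This is $\nu\otimes\nu$-integrable, since $\mathrm E_\nu e^{c|D|^2}<\infty$ for some $c=c(K)>0$.

Integrating over $x$ and $\tilde x$, the squared norm in the statement equals
$$\sum_{j\ge2}\frac{\langle\Omega^{\otimes j}\partial^j\Phi(a),\partial^j\Phi(a)\rangle}{j!\,m^j}.$$
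By Lemma A.2 this is at most $h^{2\bar s}\sum_{j\ge2}\{C\sigma^2\sqrt p/(mh^2)\}^j\le h^{2\bar s}$. ∎

## Appendix B. Proofs of Section 3

We use three known results.

**(F1)** For an average over $m$ observations and $t\ge p$, with probability at least $1-4e^{-t}$,
$$\Big|\frac1m\sum P_iP_i'-\Sigma\Big|+\Big|\frac1m\sum P_i\varepsilon_i\Big|\le C\big(\sqrt{t/m}+t/m\big).$$
This is Bernstein's inequality on a net (Vershynin, 2018, Sections 2.8 and 4.4).

**(F2)** Suppose a class of functions is bounded by one, has uniform $L^2$ covering numbers at most $(C/\epsilon)^{Cp}$, and has second moments at most $\sigma^2\le1/2$. Then the largest deviation of an $m$-sample mean from its expectation has $L^2$ norm at most
$$C\Big(\sqrt{p\sigma^2\log(1/\sigma)/m}+p\log(1/\sigma)/m\Big).$$
See Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1) and van der Vaart and Wellner (1996, Theorem 2.14.5).

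**(F3)** Take $J$ i.i.d. centered vectors in $\mathbb R^d$ whose coordinates have variances bounded below and bounded sub-exponential norms. Suppose $\log^7(dJ)/J\to0$. Then the maximum norm of their normalized sum approaches its Gaussian analog in Kolmogorov distance. So does the conditional law of its Gaussian multiplier version, in probability. The Gaussian analog puts mass at most $C\epsilon\sqrt{\log(2d)}$ on any interval of length $\epsilon$ (Chernozhukov, Chetverikov and Kato, 2017).

### Proof of Theorem 3.1

It suffices to treat one rotation of the folds, since the linear terms average to $\ell_n^w$. We suppress the argument $\delta$. Lemma A.1 gives $|g|\le C$.

**Step 1 (Jackknife).** Let $\mathcal E_j$ be the event that the Gram matrix used by $\hat\beta_j$ is within $Cr$ of $\Sigma$. By (F1) and $p\ge\log n$, it has probability at least $1-4/n$. Let $\mathcal E$ be the intersection of these events over all folds.

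The vectors $e_j=(\hat\beta_j-\beta)1_{\mathcal E_j}$ are independent. Conditioning on the covariates shows that $\mathrm Ee_j=0$ and $\mathrm Ee_je_j'\preceq CI/n$. By (F1), $\mathrm E|e_j|^{2s}\le Cr^{2s}$. Write $\bar e_S$ for their average over $S$.

The measure $\hat\mu$ is independent of $\bar e_S$. By (A.2), replacing $(F_{\hat\mu}-F_\mu)(\beta+\bar e_S)$ with $(F_{\hat\mu}-F_\mu)(\beta)$ costs $C\sqrt{r/N}$ in $L^2$.

Let $\Psi$ be the Taylor polynomial of $F_\mu$ at $\beta$, of degree $k$. Lemma A.1 gives $|F_\mu(a)-\Psi(a)|\le C|a-\beta|^s$. This bound and (A.2) extend to all $a$, because they are trivial when $|a-\beta|\ge1/(2K)$. So replacing $F_\mu$ with $\Psi$ costs $Cr^s$.

Apply the polarization identity to the homogeneous polynomial $(t,x)\mapsto t^k\Psi(\beta+x/t)$ at the points $(1,e_j)$. It gives
$$\sum_Sc_S\Psi(\beta+\bar e_S)=\sum_{l=0}^k\frac1{l!}\binom kl^{-1}\sum_{|S|=l}\partial^lF_\mu(\beta)[e_j:j\in S].$$
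The same identity for a constant polynomial gives $\sum_S c_S=1$. A term with $l\ge2$ has $L^2$ norm at most $Cr^{l-1}/\sqrt n$, as one sees by conditioning on all its factors but one.

The term $l=1$ is the average of $g'e_j$. On $\mathcal E_j$, replacing the inverse Gram matrix in $g'e_j$ with $\Sigma^{-1}$ costs $Cr/\sqrt n$, again by conditioning on the covariates. The total remainder is therefore
$$C\big(r^s+\sqrt{r/n}\big).\tag{B.1}$$

**Step 2 (Taylor estimator: the fitted law).** By (F1), with probability $1-C/n$ the first fold satisfies
$$|\tilde\beta-\beta|\le Cr,\qquad|\hat\Sigma-\Sigma|\le C\sqrt{p/N}.\tag{B.2}$$
Also, $\mathrm P(M>n/2)\le e^{-cn^{1/3}}$. Let $\mathcal E$ be the event that (B.2) and $M\le n/2$ hold for both orders of the folds. To bound second moments we retain only the indicator of (B.2) and extend the $\xi_i$ to an infinite sequence.

Given the first fold, $\mathrm E\xi_i\xi_i'\preceq CI$ and $\mathrm E\xi_i=\bar\beta-\tilde\beta$, where
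$$\bar\beta=\tilde\beta+\hat\Sigma^{-1}\Sigma(\beta-\tilde\beta),\qquad|\bar\beta-\beta|\le Cr\sqrt{p/N}.$$
Choose $C_1$ large and then $c_0$ small. Then $\mathcal B$ contains $\bar\beta$ and the ball of radius $r$ around $\beta$, and $\mathcal B\subset\{|a-\beta|\le2C_1r\}\subset\mathcal A$.

Define
$$\zeta=\frac1n+\sup_{|a-\beta|\le2C_1r,\ |\delta|\le L}\big|(F_{\hat\mu}-F_\mu)(a,\delta)-(F_{\hat\mu}-F_\mu)(\beta,\delta)\big|.$$
Half-spaces have VC dimension $p+1$, and (A.2) bounds the relevant second moments by $Cr$. Since $p/N\le r^2$, (F2) gives
$$\|\zeta\|_{L^2}\le C\sqrt{pr\log(n/p)/N}+1/n,\qquad\|\zeta\|_{L^2}/r\le Cr^{1/3}.\tag{B.3}$$

Because $\mu\in\mathcal G$, both $d(\hat\nu,\hat\mu)$ and $d(\hat\nu,\mu)$ are at most $4\zeta$. Hence
$$F_{\hat\mu}(\tilde\beta)+F_{\hat\nu}(\bar\beta)-F_{\hat\nu}(\tilde\beta)=F_{\hat\mu}(\bar\beta)+O(\zeta)=F_{\hat\mu}(\beta)+O\big(\zeta+r\sqrt{p/N}\big).\tag{B.4}$$

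Moreover, $F_{\hat\nu}-F_\mu$ varies by at most $8\zeta$ on the ball of radius $r$ around $\beta$. Its gradient is $(\bar s-1)$-Hölder, so at $\beta$ that gradient has norm at most $C(\zeta/r+r^{\bar s-1})$. Write $\Phi=\Phi_{\hat\nu,\delta}$. Using (A.3) and $h\le Cr$, we conclude that
$$|\nabla\Phi(\bar\beta)-g|\le C(\zeta/r+r^{\bar s-1}).\tag{B.5}$$

**Step 3 (Taylor estimator: the expansion).** For large $C_2$, Lemma A.3 applies conditionally on the first fold. Together with (A.3), it shows that
$$\hat\Phi=F_{\hat\nu}(\bar\beta)+\nabla\Phi(\bar\beta)'\Big(\frac1m\sum_{i\le M}\xi_i-\mathrm E\xi_1\Big)$$
up to $Ch^{\bar s}$ in $L^2$.

A Poisson sum divided by $m$ has variance equal to the second moment of a summand divided by $m$. We make three replacements in the linear term.

- Replacing $\nabla\Phi(\bar\beta)$ with $g$ costs $Cr^c/\sqrt n$, by (B.3) and (B.5).
- Replacing $\xi_i$ with $\Sigma^{-1}P_i\varepsilon_i$, and $\mathrm E\xi_1$ with zero, costs $Cr/\sqrt n$, by (B.2).
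- Replacing $m^{-1}\sum_{i\le M}$ with $(2/n)\sum_{i\le n/2}$ costs $Cn^{-2/3}\le Cr^{1/3}/\sqrt n$, since $\mathrm E|M-n/2|\le Cn^{2/3}$.

Now add (B.4). We have $h^{\bar s}\le CA_n$ if $s\le2$, and $h^{\bar s}\le Cr/\sqrt n$ otherwise. The total remainder is
$$C\big(A_n+\sqrt{pr\log(n/p)/N}+r^c/\sqrt n\big).\tag{B.6}$$

If the jackknife is selected, then $r^s\le A_n+B_n$ and (B.1) applies. Otherwise $B_n=\sqrt{pr/N}$ and (B.6) applies. ∎

### Proof of Theorem 3.2: Upper Bound

Let $Q=\Delta^*(u)$, so that $|Q|\le L-1$. Let $R_n=n^{-1/2}+\rho_n$. Condition S.3, Hölder continuity of $f$ and monotonicity of $F$ give $|F(\delta)-u|\ge c|\delta-Q|$ on $[-L,L]$.

The indicators $1\{\hat F(\delta)<u\}$ and $1\{F(\delta)<u\}$ can differ only if $|\hat F(\delta)-F(\delta)|\ge|F(\delta)-u|$. By Theorem 3.1 and Chebyshev's inequality,
$$\mathrm P\big(\mathcal E,\ 1\{\hat F(\delta)<u\}\ne1\{\delta<Q\}\big)\le\min\{1,\ CR_n^2/(\delta-Q)^2\}.\tag{B.7}$$
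The integral of the right side is at most $CR_n$. The event $\mathcal E^c$ contributes at most $C/n$. ∎

### Proof of Theorem 3.2: Lower Bound

We prove each of the three terms separately. Each time we give two priors, concentrated on $\mathcal P$ up to probability $o(1)$, whose data laws are within $1/2+o(1)$ in total variation. If their values of $Q$ are separated, any estimator errs by half the separation with probability at least $1/4-o(1)$ under some model in $\mathcal P$.

**Step 1 (The experiment).** Let $T$ be a fair coin independent of $D$. Let $P=(T-\frac12)D$, and let $\varepsilon\sim N(0,\frac14)$ be independent of both. Multiplying $Y$ by $4(T-\frac12)$ reduces the outcomes to $D'\beta+N(0,1)$.

Put $p'=p-1$, and always take $Z\sim N(0,I_{p'})$. Fix a smooth, compactly supported density $\pi_0$ that equals a constant $\pi_*>0$ on $[\frac12,\frac32]$ and has $u$-quantile $1$. Let $H_0$ be its distribution function and $\mu_0=\pi_0\otimes N(0,I)$. By symmetry,
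$$\mathrm EH_0(1-\gamma'Z)=u+O\big(e^{-1/(8|\gamma|^2)}\big).\tag{B.8}$$

Under $\mu_0$, the coefficients $(1,0)$ and $(1+c/\sqrt n,0)$ have small Kullback–Leibler divergence, and their values of $Q$ differ by $c/\sqrt n$. This proves the first term.

From now on $\beta=(1,\gamma)$. In the models below, $|\gamma|\to0$ and the conditional density of $V$ is uniformly $\pi_0+o(1)$. Hence S.1 holds for large $K$, and $f=\pi_*+o(1)$ on $[\frac34,\frac54]$. It follows that S.3 holds and
$$Q-1=-(1+o(1))\{F(1)-u\}/\pi_* .\tag{B.9}$$

**Step 2 (Removing the outcomes).** Let $\tau^2\le1/(9n)$ and $U=\gamma+\tau G$, where $G$ is an independent standard normal vector. The $n\times p'$ matrix $\mathbf Z$ of the first $n$ units satisfies $|\mathbf Z|^2\le9n$ with probability $1-o(1)$.

On that event, for a further standard normal vector $\tilde G$, the vector
$$\mathbf ZU+(I-\tau^2\mathbf Z\mathbf Z')^{1/2}\tilde G$$
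has law $N(\mathbf Z\gamma,I)$ given $\gamma$ and the covariates. So the outcomes can be simulated from $(U,D_1,\dots,D_N)$, and it suffices to bound total variation for these data.

**Step 3 (The term $A_n$).** Take $\tau^2=1/(9n)$ and $h_0^2=\tau^2\sqrt{p'}$. Let $\Psi_0$ be smooth and supported in $[-1,1]$, with $0\le\Psi_0\le\Psi_0(0)=1$. Under both priors let
$$H(v\mid z)=H_0(v)+h_0^s\,\Psi_0((v-1)/h_0).$$
This satisfies S.2. The covariate law is the same under both priors and may be revealed.

The first prior sets $\gamma=0$. The second draws $\gamma$ uniformly from $\{\pm h_0/\sqrt{p'}\}^{p'}$. The two laws of $U$ satisfy
$$1+\chi^2=\cosh\big(h_0^2/(p'\tau^2)\big)^{p'}\le e^{1/2},$$
so their total variation distance is below $1/2$.

Under the first prior, $F(1)-u=h_0^s$. Under the second, $\gamma'Z\sim N(0,h_0^2)$, and (B.8) gives
$$F(1)-u=h_0^s\{\mathrm E\Psi_0(G_1)+o(1)\},\qquad G_1\sim N(0,1).$$
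Since $\mathrm E\Psi_0(G_1)<1$, (B.9) shows that the separation is at least $ch_0^s\ge cA_n$.

**Step 4 (The term $B_n$: construction).** Put $\lambda=\log n$. We may assume $B_n\lambda^{-2s-1}\ge n^{-1/2}$, since otherwise Step 1 suffices. In particular $N<\infty$.

Let $\varphi$ be the density of a sum of $q=\lceil\lambda\rceil$ independent uniform variables on $[-4,4]$. Its Fourier transform is $(\sin 4t/(4t))^q$. Put $\Psi_1(y)=\varphi(y)\cos y$ and $\psi=\Psi_1'$.

Then $\Psi_1$ is supported in $[-4q,4q]$, and $\Psi_1(0)\ge1/(8q)$. The Fourier transform shows that the first $k+1$ derivatives of $\Psi_1$ and the integral $\int\psi^2$ are bounded by $C$. It also shows that
$$|\hat\psi(t)|\le2^{-q}\quad\text{for }|t|\le1/2 .\tag{B.10}$$

For a small constant $c_1$, set
$$\tau=\frac1{\lambda\sqrt n},\qquad\varrho=\frac{\tau\sqrt{p'}}\lambda,\qquad\eta=c_1\min\Big\{\varrho^{s-1},\sqrt{\frac p{N\varrho}}\Big\}.$$
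Under both priors $\gamma\sim N(0,\tau^2I)$, so $|\gamma|\le2\tau\sqrt{p'}\le2/\lambda$ with probability $1-o(1)$. Under the first prior the covariate law is $\mu_0$. Under the second it is the law $\mu_\gamma$ with
$$H(v\mid z)=H_0(v)+\eta\varrho\,\Psi_1\Big(\frac{v+\gamma'z-1}\varrho\Big)I_\gamma(z),\qquad I_\gamma(z)=1\{|\gamma'z|\le\tfrac14\}.$$

Since $q\varrho\to0$, the perturbation is supported where $\pi_0=\pi_*$. Since $\eta\le\varrho^{s-1}\to0$, this is a distribution function satisfying S.2.

By (B.8), $F(1)-u=O(e^{-c\lambda^2})$ under the first prior. Under the second, $F(1)$ is larger by $\eta\varrho\Psi_1(0)\mathrm EI_\gamma(Z)$. By (B.9) and $\varrho\asymp r/\lambda^2$, the separation is at least
$$c\eta\varrho/\lambda\ge cB_n\lambda^{-2s-1}.$$

**Step 5 (The term $B_n$: indistinguishability).** The vector $U$ has the same law under both priors. Let $\gamma,\bar\gamma$ be conditionally independent draws from the posterior $N(U/2,\tau^2I/2)$. Then each of $\gamma$, $\bar\gamma$ and $\gamma-\bar\gamma$ is $N(0,\tau^2I)$. For the two laws of $(U,D_1,\dots,D_N)$,
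$$1+\chi^2=\mathrm E(1+\Xi)^N\le\mathrm Ee^{N|\Xi|},$$
where
$$\Xi=\int\Big(\frac{d\mu_\gamma}{d\mu_0}-1\Big)\Big(\frac{d\mu_{\bar\gamma}}{d\mu_0}-1\Big)d\mu_0=\frac{\eta^2\varrho}{\pi_*}\,\mathrm E_Z\Big[I_\gamma I_{\bar\gamma}\,\Upsilon\Big(\frac{(\gamma-\bar\gamma)'Z}\varrho\Big)\Big]$$
and $\Upsilon(y)=\int\psi(x)\psi(x+y)dx$. As $|\Upsilon|\le C$, a small $c_1$ ensures $N|\Xi|\le p'/8$ for every pair.

Call a pair typical if $|\gamma|,|\bar\gamma|\le2\tau\sqrt{p'}$ and $|\gamma-\bar\gamma|\ge\tau\sqrt{p'}/2$. Chi-square tail bounds show that atypical pairs have probability at most $3e^{-p'/4}$. They contribute at most $3e^{-p'/8}=o(1)$.

For a typical pair, dropping $I_\gamma I_{\bar\gamma}$ changes the expectation over $Z$ by at most $Ce^{-c\lambda^2}$. Also $|\gamma-\bar\gamma|/\varrho\ge\lambda/2$. By (B.10), the remaining expectation is
$$\frac1{2\pi}\int|\hat\psi(t)|^2\exp\Big(-\frac{t^2|\gamma-\bar\gamma|^2}{2\varrho^2}\Big)dt\le4^{-q}+Ce^{-\lambda^2/32}.$$
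Hence $N|\Xi|\le Cp(4^{-q}+e^{-c\lambda^2})=o(1)$ on typical pairs. Thus $\chi^2\to0$. ∎

### Proof of Theorem 3.3

Lemma A.1 implies that, for $\delta,\tilde\delta\in[-L,L]$,
$$\sqrt n\,\|\ell_n^w(\delta)-\ell_n^w(\tilde\delta)\|_{L^2}\le C|\delta-\tilde\delta|^c.\tag{B.11}$$

**Part (a).** Here $\rho_n=o(n^{-1/2})$. Let $G_n=\sqrt n\,\ell_n^1(Q)=O_P(1)$. A change of variables gives
$$\sqrt n\{\hat\Delta^*(u)-Q\}=\int\big[1\{\hat F(Q+t/\sqrt n)<u\}-1\{t<0\}\big]dt,$$
where the integral runs over $|Q+t/\sqrt n|\le L$. By (B.7), the range $|t|>t_0$ contributes at most $C/t_0$ in mean on $\mathcal E$.

For $|t|\le t_0$, Theorem 3.1 and (B.11) give
$$\sqrt n\{\hat F(Q+t/\sqrt n)-u\}=tf(Q)+G_n+\epsilon_n(t),$$
with $\sup_{|t|\le t_0}\mathrm P(|\epsilon_n(t)|>x)\to0$ for each $x>0$. The indicator can differ from $1\{tf(Q)+G_n<0\}$ only if $|\epsilon_n(t)|>x$ or $|tf(Q)+G_n|\le x$. Such $t$ have measure at most $2Kx+o_P(1)$.

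Let $n\to\infty$, then $x\to0$, then $t_0\to\infty$. This proves (3.2). Normality follows from Lyapunov's theorem, as the summands have bounded fourth moments.

**Part (b).** Write $\hat F_j=F+\ell_{(j)}+R_{(j)}$, where $\ell_{(j)}$ is the linear term in block $j$. Passing from $(n,N)$ to $(n/J,N/J)$ multiplies $\rho_n$ by at most $J^C$. For small $b$, Theorem 3.1 therefore gives
$$\|R_{(j)}(\delta)1_{\mathcal E_{(j)}}\|_{L^2}\le n^{-1/2}J^{-2},$$
and all the block events $\mathcal E_{(j)}$ hold with probability $1-o(1)$.

Call block $j$ bad at $\delta$ if $|R_{(j)}(\delta)|1_{\mathcal E_{(j)}}>n^{-1/2}J^{-1}$. These events are independent across blocks and have probability at most $J^{-2}$. So at least $j_0=\lceil2/b\rceil$ of them occur with probability at most $J^{-j_0}=O(n^{-2})$. A union bound shows that, with probability $1-o(1)$, every grid point has fewer than $j_0$ bad blocks.

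By Bernstein's inequality, $\max_{j,\delta}|\ell_{(j)}(\delta)|\le C\sqrt{J\log n/n}$ with probability $1-o(1)$. The good blocks and the median are then within half the clipping radius of $F$. Good blocks are not clipped, and bad blocks end within twice that radius of $F$. Consequently, over the grid,
$$\max_\delta\frac{\sqrt n}J\sum_j|\check F_j-F-\ell_{(j)}|\le\frac{C\log n}{\sqrt J}.$$

Now consider $\sqrt n\sup_{\mathcal D}|\bar F-F|$ and $\sqrt n$ times the multiplier statistic. Each differs by $O_P(J^{-1/2}\log^2n)$ from its counterpart for the i.i.d. vectors $\sqrt{n/J}\,\ell_{(j)}$. By (F3),
$$\mathrm P\Big(\sup_{\mathcal D}|\bar F-F|\le\hat t\Big)\to1-\alpha .$$
This is the coverage event, because $F$ is continuous with positive density on $\mathcal D$. Finally, (B.11) and Dudley's entropy bound give $\hat t=O_P(n^{-1/2})$. The lower bound on $f$ then gives the diameter. ∎

### Proofs of the Corollaries

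*Corollary 2.1.* The term $A_n$ crosses $n^{-1/2}$ at $\theta=2-2/s$. For $N=n$, the term $B_n=r^{\max(s,3/2)}$ crosses it at $\theta=\max(1-1/s,1/3)$. Apply Theorems 3.2 and 3.3(a).

If $s\ge2$ and $N\ge n^2$, then $\sqrt nA_n\le r$ and $\sqrt nB_n\le r^{3/2}$. So Theorem 3.3(a) applies whenever $r\to0$. ∎

*Corollary 2.2.* Write $\hat Q=\hat\Delta^*(u)$ and decompose
$$\hat F(\hat Q)-u\Lambda(u)=\{\hat F(\hat Q)-F_\mu(\beta,\hat Q)\}+\{F_\mu(\beta,\hat Q)-F_\mu(\beta,Q)\}.$$
Apply Theorem 3.1 to the first term, conditionally on $\hat Q$. Apply Lemma A.1 and Theorem 3.2 to the second. This gives the rate.

For the expansion, use (B.11) in the first term. In the second, use (3.2) and $\partial_\delta F_\mu(\beta,Q)=f(Q)\mathrm E[w\mid\Delta=Q]$. Then average over the two halves. ∎
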